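# The Price of Parameter Communication in Learning Topic Proportions on Multi-chip Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking networks for topic models are designed to learn without moving parameters between chips. We determine what this restriction costs for the layer that learns the topic proportions. The $K$ topics are split evenly between two chips. Each chip is told the exact posterior probabilities of its own topics, and the chips exchange $b$ bits per token. The word likelihoods are arbitrary and may react to the current weights. For $T\ge K^2$ tokens and $0\le b\le K$, we prove that the minimax regret under log loss is

$$\min\Big\{\sqrt{KT/(1+b)},\ K^2/b\Big\}$$

up to a factor $O(\log^2T)$. The lower bound holds for all $T\ge K\ge4$ and allows unlimited memory and computation.

We also give a plasticity rule with regret at most $\sqrt{8KT}$, in which a synapse stores one number and sees only whether its own neuron fired. For $T\ge K$, this rule is optimal up to a constant in three classes: learners that do not communicate, learners that exchange one bit per token when $T\le K^3$, and centralized learners that observe only the word and one spike per token. These results apply equally to online portfolio selection.

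## 1 Introduction

Topic models such as pLSI (Hofmann 1999) and LDA (Blei, Ng, and Jordan 2003) explain each document as a mixture of $K$ topics. Learning the mixing proportions is part of training, and it is the whole task when a trained model meets a new document. Online, this task is Cover's portfolio problem. A single computer can solve it with regret $O(K\log T)$ on any sequence of $T$ tokens (Cover 1991).

Neuromorphic multi-chip systems (NMSs) do not offer a single memory. The topic neurons and their synapses are spread over chips, which exchange spikes cheaply and parameters only at great cost. Building on Nessler et al. (2013), Xiao, Chen, and Zhu (2018) designed spiking neural networks (SNNs) that train topic models under this constraint. One topic neuron fires for each token, and each synapse updates itself from local activity. Their analysis is asymptotic, assumes independent tokens, and concerns local optima. Their simulations suggest that little is lost against conventional algorithms.

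This leaves the central design question open. Such a network gives up both the exact posterior and parameter communication. How much accuracy does each sacrifice cost, and how much communication would recover it?

In this paper we answer this question for the topic proportions, in the worst case over word likelihoods that may react to the current weights. There are three contributions.

The first is a lower bound. If two chips hold half of the topics each and exchange $b$ bits per token, every learner has regret $\Omega(\min\{\sqrt{KT/(1+b)},K^2/b\})$ for $T\ge K\ge4$. This holds although each chip receives its exact posterior probabilities for free. For $T\ge K^2$, coming within polylogarithmic factors of Cover's bound therefore takes nearly $K$ bits per token.

The second is an algorithm that matches this bound up to $O(\log^2T)$ for all $b\le K$ when $T\ge K^2$. On the first branch of the minimum, it estimates gradients from sampled spikes and obtains curvature from rare full exchanges.

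The third is a local one-spike rule with regret $\sqrt{8KT}$. Even a centralized learner cannot improve this order from one spike per token. The minimax regret for $T\ge K$ is thus as follows.

| | Exact posterior | One spike per token |
|---|---|---|
| Centralized learner | $O(K\log T)$ (Cover 1991) | $\Theta(\sqrt{KT})$ |
| Two chips, no communication | $\Theta(\sqrt{KT})$ | $\Theta(\sqrt{KT})$ |
| Every synapse on its own | $\Theta(\sqrt{KT})$ | $\Theta(\sqrt{KT})$ |

The two sacrifices have the same price, and it is paid only once. After the model has been cut in two, single spikes and fully local updates cost only a further constant factor.

Communication lower bounds are known for online learning and stochastic optimization when the data are divided among machines (Kanade, Liu, and Radunović 2012; Woodworth et al. 2021). Here the parameters are divided, and the difficulty is that the curvature of the log loss normally makes the regret logarithmic. We know of no earlier communication lower bound for the portfolio problem.

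## 2 Preliminary of Online Topic Mixtures

### 2.1 The document layer as an online learner

Fix a document and let $w_1,\dots,w_T$ be its tokens. Write $r_{tz}=\phi_{zw_t}$ for the probability of the $t$-th word under topic $z$. We place no restriction on these vectors, so the topics may themselves be changing. Logarithms are natural.

In round $t$, the learner holds positive weights $\mathbf x_t\in\mathbb R^K$, which represent the proportions $\boldsymbol\theta_t=\mathbf x_t/\|\mathbf x_t\|_1$. The *environment* chooses a nonzero vector $\mathbf r_t\ge0$, and the learner loses $-\log\langle\boldsymbol\theta_t,\mathbf r_t\rangle$. The environment may use the past and $\mathbf x_t$, but not the learner's future randomness. Such dependence arises whenever the topics and the proportions are trained together.

The posterior probabilities of the topics, or *responsibilities*, are

$$p_{tz}=\frac{x_{tz}r_{tz}}{\langle\mathbf x_t,\mathbf r_t\rangle}.$$

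Against fixed proportions $\mathbf u$ in the simplex, the excess loss is

$$R(\mathbf u)=\sum_{t=1}^T\log\frac{\langle\mathbf u,\mathbf r_t\rangle}{\langle\boldsymbol\theta_t,\mathbf r_t\rangle}=\sum_{t=1}^T\log\sum_z\frac{u_zp_{tz}}{\theta_{tz}}.\tag{1}$$

The *regret* of a learner is the supremum of $\mathbb E R(\mathbf u)$ over environments and $\mathbf u$. Divided by $T$, it bounds the expected excess log-perplexity on any fixed stream.

### 2.2 The multi-chip model

**Definition 2.1.** A *$b$-bit learner* consists of two chips that hold $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$ topics and share a random seed $\Omega$. In each round:

1. Each chip sets the weights of its own topics as a function of $\Omega$ and of what it has observed.
2. Each chip observes the exact responsibilities of its own topics.
3. The chips exchange messages. The record of this exchange, possibly empty, is $\Pi_t$.

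We require a prefix code for $(\Pi_1,\dots,\Pi_T)$, which may depend on $\Omega$, whose expected length is at most $bT$ bits in every environment. The infimum of the regret over these learners is denoted by $R^*(K,T,b)$.

The budget covers everything that the messages convey, including their timing. For example, a constant number of arbitrary spike addresses per token corresponds to $b=O(\log K)$. Memory and computation are unlimited, and the responsibilities are not charged.

## 3 The Learning Algorithms

We first present an SNN that needs no parameter communication, and then an algorithm that makes use of a positive budget.

### 3.1 Network architecture and activation method

We use the network of Xiao, Chen, and Zhu (2018). Topic neuron $z$ has a synapse $M^\alpha_{zw}=\log\phi_{zw}$ from each word and a synapse $M^\beta_{zd}=\log x_z$ from the document. When a token arrives, the topic neurons run Poisson clocks with rates $\exp(M^\alpha_{zw}+M^\beta_{zd})$, and the first to fire wins. Let $\mathbf h_t$ be the indicator vector of the winner. Its conditional mean is $\mathbf p_t$.

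### 3.2 Online learning SNN: one spike per token

Each document synapse keeps a trace $n_z$. A spike adds one to the trace, the trace decays hyperbolically, and the weight is quadratic in the trace.

> **Algorithm 1: The quadratic trace rule**
>
> Set $\eta=2/T$ and $n_z=(K\eta)^{-1/2}$ for all $z$. For each token, every synapse does the following.
>
> 1. Use the weight $x_z=\eta\,n_z(n_z+1)$.
> 2. Observe $h_z$ and update
> $$\frac1{n_z}\leftarrow\frac{1-h_z}{n_z}+\frac{h_z}{n_z+1}+\eta.$$

**Theorem 3.1.** (Proof in Appendix A) *Algorithm 1 has regret at most $\sqrt{8KT}$. The same bound holds when $\mathbf h_t$ is any random probability vector with conditional mean $\mathbf p_t$, including $\mathbf h_t=\mathbf p_t$.*

The proof rests on two telescoping sums. The change in $1/n_z$ records how much better topic $z$ predicts than the mixture does. The change in $\sum_zn_z$ keeps the total weight from exceeding one by much on average, although no synapse knows that total.

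**Remark 1: Locality.** The rule works for any placement of the synapses. It is a $0$-bit learner: each of the two chips knows its total responsibility, so the seed can select the winning chip. If $T$ is unknown, restarting at powers of two gives regret at most $10\sqrt{KT}$.

**Remark 2: Related rules.** The rule resembles mirror descent with the Tsallis potential, which removes the logarithm from the bandit regret (Audibert and Bubeck 2009). Among portfolio algorithms with $O(K)$ time per round and no assumption on $\mathbf r_t$, Soft-Bayes has regret $O(\sqrt{KT\log K})$ (Orseau, Lattimore, and Legg 2017). Mirror descent with the log barrier also carries a logarithmic factor (Tsai, Cheng, and Li 2023). Both use exact gradients.

The word synapses can be trained at the same time with a linear trace. Let $V\ge2$ be the vocabulary size, $\gamma=\sqrt{K\log V/(VT)}$ and $\Lambda=1/(e^\gamma-1)$. Start from $n_{zw}=\Lambda/V$. When neuron $z$ fires on word $w_t$, update for every $w$

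$$n_{zw}\leftarrow e^{-\gamma}\big(n_{zw}+\mathbb I(w=w_t)\big),\qquad\text{and use}\quad\phi_{zw}=\frac{n_{zw}+1}{\Lambda+V}.\tag{2}$$

**Theorem 3.2.** (Proof in Appendix B) *Take any fixed stream of $T$ tokens $(w_t,d_t)$ from $D$ documents. Run Algorithm 1 for each document, with its number of tokens as the horizon, and run (2) for the words. Let $\mathcal L(\Theta,\Phi)=-\sum_t\log\sum_z\theta_{d_tz}\phi_{zw_t}$, and let $\hat\Theta,\hat\Phi$ stand for the time-varying parameters of the network. For all fixed $\Theta^*$ and $\Phi^*$,*

$$\mathbb E\big[\mathcal L(\hat\Theta,\hat\Phi)-\mathcal L(\Theta^*,\hat\Phi)\big]\le\sqrt{8KDT},$$

$$\mathbb E\big[\mathcal L(\hat\Theta,\hat\Phi)-\mathcal L(\hat\Theta,\Phi^*)\big]\le2\sqrt{KVT\log V}+KV\log V.$$

This is a guarantee for each layer given the other. It does not assert joint global optimality.

### 3.3 Online learning with communication

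With a positive budget, the chips can maintain a common density on the simplex, as in Cover's algorithm. Let $\Gamma(y)=y-1-\log y$, which is convex and nonnegative.

> **Algorithm 2: Exponential weights with rare exchanges**
>
> Start with the uniform probability density $f_1$ on the simplex. In round $t$:
>
> 1. Use the mean of $f_t$ as $\mathbf x_t=\boldsymbol\theta_t$.
> 2. Round each $p_{tz}$ up to a multiple of $1/(KT)$. Let $\bar{\mathbf p}$ be the normalization of the rounded vector, and put $Y(\mathbf u)=\sum_zu_z\bar p_z/\theta_{tz}$.
> 3. Draw $I\sim\mathrm{Bernoulli}(\rho)$ from the seed. If $I=1$, exchange all the rounded values.
> 4. Set $f_{t+1}\propto f_te^{F_t}$, using one of two variants.
>
> *Variant (a).* Take $F_t=I\log Y$.
>
> *Variant (b).* Take $\rho=m/K$, $\eta=\sqrt{mK/T}/1100$ and $\beta=1100\eta^2/\rho$. Draw $m$ independent spikes from $\bar{\mathbf p}$ and publish their addresses. Define $\hat Y$ like $Y$, with the empirical distribution of the spikes in place of $\bar{\mathbf p}$. Take
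> $$F_t=\eta(\hat Y-1)-I\beta\,\Gamma(Y).$$

**Theorem 3.3.** (Proof in Appendix C) *Let $T\ge K\ge2$.*

*(a) For $0<\rho\le1$, variant (a) uses $O(\rho K\log T)$ bits per token and has regret at most $K\log T/\rho+3$.*

*(b) For $T\ge K^2$ and an integer $1\le m\le K$, variant (b) uses $O(m\log T)$ bits per token and has regret $O(\sqrt{KT/m}\,\log T)$.*

Variant (a) is Cover's algorithm with the subsampling of label-efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz 2005). In variant (b), the spikes enter only through a linear term, so their noise creates no bias. The rare exact terms cancel the part of the variance that additional spikes cannot remove. We bound only the communication of Algorithm 2, not its running time.

## 4 Optimality

### 4.1 Limited communication

The following is our main result. Write

$$\Psi(K,T,b)=\min\Big\{\sqrt{KT/(1+b)},\ K^2/b\Big\},\qquad K^2/0=\infty.$$

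**Theorem 4.1.** (Proof in Appendix D) *There is an absolute constant $c>0$ such that $R^*(K,T,b)\ge c\,\Psi(K,T,b)$ for all $T\ge K\ge4$ and $b\ge0$.*

Here is the idea. The topics form about $K/4$ groups, each with two topics on each chip. In every epoch, the stream urges each chip to shift weight within each group, in a private random direction. If the two directions agree, the best proportions really move, and a chip that ignores its signal loses. If they disagree, chips that follow their signals drift apart, and a word shared by the four topics punishes them. The chips must therefore solve about $K/4$ agreement problems per epoch, which takes $\Omega(K)$ bits.

The obstacle is that fluctuating likelihoods also hurt the comparator, through the curvature of the logarithm. We control this in two ways. The signals are carried by words that involve all groups, so their fluctuations average out. The punishing words have opposite effects on the two chips, so their fluctuations cancel.

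**Corollary 4.2.** (Proof in Appendix E) *Let $T\ge K\ge4$.*

1. *If $b\le\min\{1,\sqrt{K^3/T}\}$, then $R^*(K,T,b)=\Theta(\sqrt{KT})$, and Algorithm 1 attains this order.*
2. *If $T\ge K^2$ and $0\le b\le K$, then $c\,\Psi\le R^*(K,T,b)\le C\,\Psi\log^2T$ for an absolute constant $C$.*

**Remark 3: Scope.** The lower bound extends to any number of chips that can be grouped into two halves. Only the traffic between the halves counts. For a deterministic learner, we may fix the randomness of the environment. The resulting vectors $\mathbf r_t$, suitably scaled, are columns of a fixed topic matrix on $T+1$ words. For randomized learners, the proof uses the environment's access to the current weights.

### 4.2 One spike per token

Unlimited communication does not help if the only evidence is the spike. This follows from a standard testing argument, and needs no reactive environment.

**Theorem 4.3.** (Proof in Appendix F) *Let $T\ge K\ge2$. Consider a centralized learner that observes the word and the winning topic in each round, but cannot read the topic matrix. For some fixed topic matrix and independent, identically distributed words, its regret is at least $\frac1{12}\sqrt{\lfloor K/2\rfloor T}$.*

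## 5 Conclusions and Future work

For $T\ge K^2$, we have determined up to logarithmic factors how the worst-case regret of learning topic proportions depends on the bandwidth between two chips. Near-centralized regret requires intensive communication. At low bandwidth, a one-number synapse driven by single spikes is optimal up to a constant.

Three questions remain. Our bounds do not match for large $b$ when $T<K^2$. Randomized learners with exact responsibilities might do better on streams fixed in advance. Finally, our lower bounds concern the topic proportions, and we do not know the corresponding law for joint training of both layers.

# Appendix: Proofs

## A Proof of Theorem 3.1

Applying $\log y\le y-1$ twice gives

$$\log\frac{\langle\mathbf u,\mathbf r_t\rangle}{\langle\boldsymbol\theta_t,\mathbf r_t\rangle}=\log\sum_z\frac{u_zp_{tz}}{x_{tz}}+\log\|\mathbf x_t\|_1\le\sum_zu_z\Big(\frac{p_{tz}}{x_{tz}}-1\Big)+\|\mathbf x_t\|_1-1.$$

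In expectation we may replace $p_{tz}$ by $h_{tz}$. We bound both resulting sums on every run. Put $S=\sqrt{K/\eta}$.

**The first sum.** The update rule says that $h_{tz}/x_{tz}-1=(1/n_{tz}-1/n_{t+1,z})/\eta$. Hence, for each $z$,

$$\sum_t(h_{tz}/x_{tz}-1)\le1/(\eta n_{1z})=S.$$

**The second sum.** Consider one update $n\to n'$, and define $\tilde n$ by $1/\tilde n=(1-h)/n+h/(n+1)$. A harmonic mean is at most the arithmetic mean, so $\tilde n\le n+h$. Also $\tilde n-n'=\eta\tilde nn'\ge\eta n'^2$. With $S_t=\sum_zn_{tz}$, summing over $z$ gives

$$S_{t+1}+\eta\sum_zn_{t+1,z}^2\le S_t+1.\tag{3}$$

By Cauchy–Schwarz, $S_{t+1}+\eta S_{t+1}^2/K\le S_t+1$. Since $S_1=S$ and $\eta S^2/K=1$, induction shows that $S_t\le S$ for all $t$.

Summing (3) and using $\eta\sum_zn_{1z}^2=1$ gives $\sum_{t\le T}\eta\sum_zn_{tz}^2\le T+S$. Therefore $\sum_t(\|\mathbf x_t\|_1-1)\le S+\eta TS$.

The regret is at most $(2+\eta T)S=\sqrt{8KT}$. ∎

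## B Proof of Theorem 3.2

Update (2) preserves $\sum_wn_{zw}=\Lambda$, so each topic stays normalized. The first bound follows by applying Theorem 3.1 to each document and using Cauchy–Schwarz.

For the second bound, let $z_t$ be the winner in round $t$. Given the past,

$$\log\frac{\sum_z\theta_{d_tz}\phi^*_{zw_t}}{\sum_z\theta_{d_tz}\phi_{zw_t}}\le\mathbb E\Big[\frac{\phi^*_{z_tw_t}}{\phi_{z_tw_t}}\Big]-1.$$

Let $\psi$ be the digamma function. It satisfies $\psi(n+2)-\psi(n+1)=1/(n+1)$ and $0<\psi'(n+1)\le1/n$.

Adding one to $n_{zw}$ raises $\psi(n_{zw}+1)$ by $1/(n_{zw}+1)$. Multiplying $n_{zw}$ by $e^{-\gamma}$ lowers it by at most $\gamma$. Its net increase over the run is at most $\log V$, because $n_{zw}$ starts at $\Lambda/V$ and ends at most at $\Lambda$. If neuron $z$ fires $T_z$ times, it follows that

$$\sum_{t:\,z_t=z,\,w_t=w}\frac1{n_{zw}+1}\le\gamma T_z+\log V.$$

Multiply by $(\Lambda+V)\phi^*_{zw}$ and sum over $z$ and $w$. As $\Lambda\le1/\gamma$, the expected excess loss is at most

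$$(1/\gamma+V)(\gamma T+K\log V)-T,$$

which equals the stated bound. ∎

## C Proof of Theorem 3.3

**Communication.** A rounded value takes $O(\log T)$ bits. To draw spikes from $\bar{\mathbf p}$, the chips first exchange their totals of rounded values. For each spike, the seed selects a chip, which draws a topic and sends its address. This gives the stated budgets. Both chips can compute $F_t$.

**A common argument.** Write $Y_t$ for the function $Y$ of round $t$, and $\mathbb E_t$ for expectation given the past and $\mathbf r_t$. Suppose that, for some $\lambda>0$ and $\epsilon\ge0$,

$$\mathbb E_tF_t\ge\lambda\log Y_t\ \text{ pointwise},\qquad\mathbb E_t\log\int f_te^{F_t}\le\epsilon.\tag{4}$$

Let $U$ be the image of the simplex under $\mathbf v\mapsto(1-1/T)\mathbf u+\mathbf v/T$. Its $f_1$-measure is at least $T^{-K}$. By Jensen's inequality,

$$\sum_t\log\int f_te^{F_t}=\log\int f_1e^{\sum_tF_t}\ge-K\log T+\operatorname*{avg}_{\mathbf u'\in U}\sum_tF_t(\mathbf u').$$

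We have $\mathbf u'\ge(1-1/T)\mathbf u$ and $\bar{\mathbf p}\ge\mathbf p_t/(1+1/T)$. Thus $\sum_t\log Y_t(\mathbf u')\ge R(\mathbf u)-3$ by (1). Taking expectations,

$$\mathbb ER(\mathbf u)\le(K\log T+\epsilon T)/\lambda+3.\tag{5}$$

**Variant (a).** Since $\boldsymbol\theta_t$ is the mean of $f_t$, we have $\int f_tY=1$. So (4) holds with $\lambda=\rho$ and $\epsilon=0$.

**Variant (b).** The assumption $T\ge K^2$ gives $\eta\le\sqrt\rho/1100$. Hence $\beta\le1$ and $\rho\beta\le\eta$, and

$$\mathbb E_tF_t=\eta(Y-1)-\rho\beta\,\Gamma(Y)\ge\eta\log Y.$$

It remains to check the second half of (4). Each $F_t$ is concave, so $f_t$ is log-concave, and so is the law of every linear function of $\mathbf u\sim f_t$. We use two standard facts about a real log-concave variable $X$.

- If $X\ge0$ and $\mathbb EX=1$, then $\operatorname{Var}X\le1$ (Karlin, Proschan, and Barlow 1961).
- If $X$ has mean 0 and variance 1, then its density is at most 1 and $\Pr(|X|>s)\le e^{1-s}$ (Lovász and Vempala 2007).

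The tail bound gives $\mathbb E|X|^k\le e\,k!$, and hence $\mathbb Ee^{sX}\le1+2es^2$ for $|s|\le1/2$.

Under $f_t$, the variables $Y$, $\hat Y$ and $u_z/\theta_{tz}$ are nonnegative with mean 1. Let $v,\hat v\le1$ be the variances of the first two, and let $\Sigma$ be the covariance matrix of $(u_z/\theta_{tz})_z$. Averaging over the spikes,

$$\mathbb E_t\hat v=\Big(1-\frac1m\Big)v+\frac1m\sum_z\bar p_z\Sigma_{zz}\le v+\frac1m.$$

By the density bound, $|Y-1|\ge\sqrt v/4$ with probability at least $1/2$. On this event $\Gamma(Y)\ge v/48$. Therefore

$$\int f_te^{-2\beta\Gamma(Y)}\le1-\tfrac12\big(1-e^{-\beta v/24}\big)\le1-\beta v/50.$$

Cauchy–Schwarz now gives

$$\log\int f_te^{F_t}\le\frac12\log\int f_te^{2\eta(\hat Y-1)}+\frac I2\log\int f_te^{-2\beta\Gamma(Y)}\le11\eta^2\hat v-\frac{I\beta v}{100}.$$

Since $\rho\beta/100=11\eta^2$, the terms in $v$ cancel in expectation. So (4) holds with $\lambda=\eta$ and $\epsilon=11\eta^2/m$. Substituting into (5) finishes the proof. ∎

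## D Proof of Theorem 4.1

### D.1 Parameters

Let $G=\lfloor K/4\rfloor$. A round with $\mathbf r_t=\mathbf 1$ contributes nothing to (1), so we may use fewer than $T$ rounds.

Suppose first that $b>G/128$, so that $\Psi=O(K)$. For $k=\lfloor K/2\rfloor$ rounds, let $\mathbf r_t$ be an independent uniform coordinate vector. The learner's expected loss is at least $k\log K$, and the empirical distribution loses at most $k\log k$. Some fixed sequence therefore gives regret at least $k\log2$, which suffices.

From now on $b\le G/128$. Set

$$L=\Big\lfloor\min\Big\{\frac G{128b},\ \max\big\{G,\sqrt{T/G}\big\}\Big\}\Big\rfloor,\qquad N=\lfloor T/L\rfloor,\qquad T'=NL\ge T/2,$$

$$\tau=\frac1{\lceil2\sqrt N\rceil},\qquad\mu=\frac14\min\big\{1,\sqrt{G/L}\big\},\qquad a=\frac{\min\{\mu,G\tau\}}{1024}.$$

Either $L\le G$ or $L\le\sqrt T$, and in both cases $L\le GN$. Consequently,

$$bL\le G/128,\qquad\mu^2L\le G/16,\qquad a\tau L\le G/32.\tag{6}$$

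### D.2 The environment

**Groups.** For $j\le G$ and $i\in\{1,2\}$, reserve a pair of topics $(j,i,+)$ and $(j,i,-)$ on chip $i$. In a given round, describe the learner's weights by

$$q_{ji}=\frac{\theta_{ji+}-\theta_{ji-}}{\theta_{ji+}+\theta_{ji-}},\qquad y_{ji}=2G(\theta_{ji+}+\theta_{ji-}).$$

Chip $i$ knows $q_{ji}$. The average of $y_{ji}$ over the $2G$ pairs is at most 1.

**The comparator.** There are $N$ epochs of $L$ rounds. Each group has a position $c_j$, initially 0. At the start of each epoch, draw independent uniform signs $s_{j1},s_{j2}$ for every $j$. Call the group *live* if $|c_j|<1$, and let $\ell_j$ indicate this event. The position for the next epoch is

$$c'_j=c_j+\ell_j\tau(s_{j1}+s_{j2})/2.$$

Since $1/\tau$ is an integer, positions stay in $[-1,1]$. Also $\mathbb Ec_j^2\le N\tau^2/2\le1/8$, so $\Pr(\ell_j=1)\ge7/8$ in every epoch.

Let $c_j^*$ be the final position. The comparator is $u_{ji\pm}=(1\pm c_j^*)/(4G)$, with zero weight on any other topics.

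**The tokens.** The environment can produce any desired responsibilities $\mathbf p$ by taking $r_z=p_z/x_z$. It uses

$$p_{ji\pm}=\nu_{ji}\,\frac{1\pm q_{ji}}2\,\big(1+\xi_{ji}(\pm1-q_{ji})\big),$$

where the $\nu_{ji}\ge0$ sum to 1 and $|\xi_{ji}|\le1/16$. The two responsibilities of a pair are nonnegative and sum to $\nu_{ji}$. The contribution of the round to (1) is

$$g=\log\sum_{j,i}\frac{\nu_{ji}}{y_{ji}}\big(1+\xi_{ji}(c_j^*-q_{ji})\big).\tag{7}$$

Define

$$e_{ji}=s_{ji}(q_{ji}-c_j)/\tau,\qquad\omega_j=\frac{y_{j2}-y_{j1}}{y_{j1}+y_{j2}},$$

$$\Delta_j=\frac{1+\omega_j}2(c_j'-q_{j1})-\frac{1-\omega_j}2(c_j'-q_{j2}).$$

Here $e_{ji}$ measures how far chip $i$ has followed its sign, and $\Delta_j\in[-2,2]$ measures the disagreement between the chips. After the weights are set, a fair coin selects one of two tokens.

- *Dense token.* For every pair, $\nu_{ji}=1/(2G)$ and $\xi_{ji}=a\ell_js_{ji}\mathbb I(e_{ji}<1)$.
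- *Sparse token.* Choose $j$ uniformly, and draw a sign $\sigma$ with mean $\bar\sigma=\frac\mu2\operatorname{sign}\Delta_j+\frac14\Delta_j$. Set $\nu_{j1}=\nu_{j2}=1/2$, $\xi_{j1}=\sigma/16$ and $\xi_{j2}=-\sigma/16$.

### D.3 The regret in one round

Condition on the seed, the past, and the signs of the current epoch. The variables $c_j^*$ are then independent of one another and of the current token. They have means $c_j'$ and variances at most 1.

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. Put

$$v_{ji}=\operatorname{clip}(e_{ji}),\qquad\bar v_j=(v_{j1}+v_{j2})/2,\qquad\chi_j=\mathbb I(s_{j1}=s_{j2}).$$

**Lemma D.1.** *For a dense token,*

$$\mathbb Eg\ge a\tau\operatorname*{avg}_j\ell_j(\chi_j-\bar v_j)-13a^2\tau^2-32a^2/G.$$

*Proof.* Let $\kappa_{ji}=\min\{1/y_{ji},4\}$. For $|\delta|\le1/2$,

$$\kappa_{ji}(1+\delta)+y_{ji}\ge2\sqrt{1+\delta}\ge2+\delta-\delta^2.\tag{8}$$

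The first inequality is AM–GM when $\kappa_{ji}=1/y_{ji}$, and is immediate when $\kappa_{ji}=4$. Taking $\delta=0$ shows that $\operatorname{avg}\kappa_{ji}\ge1$.

By (7), $g\ge\log A$, where

$$A=\operatorname*{avg}_{j,i}\kappa_{ji}\big(1+\xi_{ji}(c_j^*-q_{ji})\big)\ge1/2.$$

The coefficient of each $c_j^*$ in $A$ has absolute value at most $4a/G$, so $\operatorname{Var}A\le16a^2/G$. The second derivative of the logarithm is at least $-4$ on $[1/2,\infty)$. Hence

$$\mathbb E\log A\ge\log\mathbb EA-32a^2/G.$$

Next,

$$\xi_{ji}(c_j'-q_{ji})=a\tau\ell_j(\chi_j-e_{ji})\mathbb I(e_{ji}<1)\ \ge\ a\tau\ell_j(\chi_j-v_{ji})=:\delta_{ji}.$$

Indeed, $v_{ji}\ge e_{ji}$ when $e_{ji}<1$, and $\delta_{ji}\le0$ otherwise. As $|\delta_{ji}|\le2a\tau$, inequality (8) gives

$$\mathbb EA\ge1+\operatorname{avg}\delta_{ji}-4a^2\tau^2.$$

The right side is within $3a\tau$ of 1. To finish, use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

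**Lemma D.2.** *For a sparse token,*

$$\mathbb Eg\ge\operatorname*{avg}_j\Big[2a\tau\ell_j(1-\chi_j)\bar v_j+\frac{\Delta_j^2}{128}\Big]-4a^2\tau^2.$$

*Proof.* Fix the chosen group and drop the index $j$. Put $\Delta^*=\Delta+\omega(c^*-c')$. This is $\Delta$ with $c^*$ in place of $c'$, so it also lies in $[-2,2]$. Equation (7) becomes

$$g=-\tfrac12\log(y_1y_2)-\tfrac12\log(1-\omega^2)+\log(1+\sigma\Delta^*/16).$$

By Jensen's inequality, the first term has a nonnegative average over $j$. The expectation of the other two is at least

$$\frac{\omega^2}2+\frac{\bar\sigma\Delta}{16}-\frac{\Delta^2+\omega^2}{256}\ \ge\ \frac{\omega^2}4+2a|\Delta|+\frac{\Delta^2}{128},\tag{9}$$

where we used $\mu/32\ge2a$.

This suffices unless $\ell=1$ and $\chi=0$. In that case $c'=c$, and

$$\frac{2|\Delta|}\tau=\big|(1+\omega)e_1+(1-\omega)e_2\big|\ge v_1+v_2-2|\omega|.$$

The inequality holds because $\operatorname{clip}$ is odd and 1-Lipschitz, and $|\operatorname{clip}((1\pm\omega)e)-\operatorname{clip}(e)|\le|\omega|$. Substitute this into (9), and use $\omega^2/4-2a\tau|\omega|\ge-4a^2\tau^2$. ∎

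We now combine the lemmas. Let $Q$ be the expected sum, over all sparse tokens, of $\Delta_j^2$ for the chosen group. Let

$$B=\operatorname*{avg}_{t\le T',\,j}\mathbb E[\ell_js_{j1}s_{j2}\bar v_j].$$

We have

$$\chi_j-\bar v_j+2(1-\chi_j)\bar v_j=\chi_j-s_{j1}s_{j2}\bar v_j.$$

Moreover, $\mathbb E[\ell_j\chi_j]\ge7/16$ and $17a^2\tau^2+32a^2/G\le a\tau/16$. Each kind of token has probability $1/2$, so

$$\mathbb ER(\mathbf u)\ge\frac{a\tau T'}2\Big(\frac38-B\Big)+\frac Q{128}.\tag{10}$$

### D.4 The information available to a chip

The quantity $B$ is large only if a chip's response depends on the other chip's sign. Information about that sign can arrive through the messages or through the sparse tokens.

**Lemma D.3.** *With $J=bT+\mu^2T'/4+Q/8$, we have $B\le\sqrt{2J/(GN)}$.*

*Proof.* Fix an epoch. Let $\mathcal F$ consist of the seed, everything that happened in earlier epochs, and the current signs $(s_{j1})_j$. Let $O$ list, for each round of the epoch, the kind of token, the pair $(j,\sigma)$ if the token is sparse, and the record $\Pi_t$.

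The responsibilities shown to chip 1 depend only on its own weights, $\mathcal F$ and $O$. By induction over the rounds, its weights throughout the epoch are functions of $(\mathcal F,O)$.

Expand the mutual information $I((s_{j2})_j;O\mid\mathcal F)$ by the chain rule, in time order.

- The kind of token and the index $j$ are independent of the past and contribute zero.
- A sign $\sigma$ contributes at most the expected divergence of its conditional law from a fair sign. This is at most $\mathbb E\bar\sigma^2$, and $\bar\sigma^2\le\mu^2/2+\Delta_j^2/8$.
- A record contributes at most $H(\Pi_t\mid\Omega,\Pi_1,\dots,\Pi_{t-1})$.

Over all epochs, the record entropies sum to at most $bT$ by Definition 2.1. The expected number of sparse tokens is $T'/2$. The total information over all epochs is therefore at most $J$.

The signs $s_{j2}$ are independent given $\mathcal F$. Hence the quantities $I_j=I(s_{j2};O\mid\mathcal F)$ also sum to at most $J$ over all groups and epochs.

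In each round, $\ell_js_{j1}v_{j1}$ is a function of $(\mathcal F,O)$ with values in $[-1,1]$. By Pinsker's inequality,

$$\mathbb E[\ell_js_{j1}s_{j2}v_{j1}]\le\mathbb E\big|\mathbb E[s_{j2}\mid\mathcal F,O]\big|\le\sqrt{2I_j}.$$

By concavity of the square root, the average over rounds and groups is at most $\sqrt{2J/(GN)}$. The same argument applies to chip 2. ∎

### D.5 Conclusion

Use $\sqrt{2x}\le1/8+4x$, the bound $T\le2NL$, and (6). Lemma D.3 gives

$$B\le\frac18+\frac{8bL+\mu^2L}G+\frac Q{2GN}\le\frac14+\frac Q{2GN}.$$

Substituting into (10) and using (6) again,

$$\mathbb ER(\mathbf u)\ge\frac{a\tau T'}{16}+Q\Big(\frac1{128}-\frac{a\tau L}{4G}\Big)\ge\frac{a\tau T'}{16}.$$

Since $\tau\ge1/(3\sqrt N)$, this is at least an absolute constant times

$$\min\{\sqrt{LT},\ \sqrt{GT},\ GL\}.$$

This expression is nondecreasing in $L$. At $L=\max\{G,\sqrt{T/G}\}$ it equals $\sqrt{GT}$. At $L=G/(128b)$ it has the order of $\min\{\sqrt{GT/b},\sqrt{GT},G^2/b\}$. Rounding $L$ down loses at most a factor of two. So the bound is $\Omega(\Psi)$.

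Finally, $\mathbf u$ depends only on the signs $s_{ji}$, which can be drawn in advance. Some fixed choice of these signs gives an environment and a fixed comparator with at least this expected excess loss. ∎

## E Proof of Corollary 4.2

In part 1, $\Psi\ge\sqrt{KT/2}$, so Theorems 3.1 and 4.1 give the claim.

In part 2, the lower bound is Theorem 4.1. Let $C_0\ge1$ bound the constants in both communication budgets of Theorem 3.3.

- If $b>0$, variant (a) with $\rho=b/(C_0K\log T)$ has regret $O(K^2\log^2T/b)$.
- If $b\ge C_0\log T$, variant (b) with $m=\lfloor b/(C_0\log T)\rfloor$ has regret $O(\sqrt{KT/(1+b)}\,\log^{3/2}T)$.
- If $b<C_0\log T$, Algorithm 1 has regret $O(\sqrt{KT/(1+b)}\,\log^{1/2}T)$.

The best applicable choice gives the upper bound. ∎

## F Proof of Theorem 4.3

Let $G=\lfloor K/2\rfloor$ and $\epsilon=\frac14\sqrt{G/T}$. Form $G$ pairs of topics, and draw independent uniform signs $s_j$. The two topics of pair $j$ give word $j$ the probabilities $(1\pm\epsilon s_j)/2$. All remaining probability, including that of an unpaired topic, goes to a word that never occurs.

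The observed words are independent and uniform on $\{1,\dots,G\}$. The comparator puts mass $1/G$ on the better topic of each pair.

Let $m_j$ be the learner's mass on pair $j$, and let $e_j$ be the fraction of that mass on the worse topic. Given the weights and the signs, the expected excess loss in a round is

$$\operatorname*{avg}_j\Big[\log\frac1{Gm_j}+\log\frac{1+\epsilon}{1+\epsilon-2\epsilon e_j}\Big]\ge\epsilon\operatorname*{avg}_je_j.$$

Flipping $s_j$ affects the conditional law of the winner only in rounds with word $j$. There it shifts the log-odds by $d=2\log\frac{1+\epsilon}{1-\epsilon}$, which gives a divergence of at most $d^2/8\le3\epsilon^2$.

By the chain rule, the two laws of the whole run have divergence at most $3\epsilon^2T/G=3/16$. By Pinsker's inequality, their total variation distance is at most $1/3$. Averaging over $s_j$ gives $\mathbb Ee_j\ge(1-1/3)/2=1/3$ in every round.

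Some fixed choice of signs therefore gives regret at least $\epsilon T/3=\sqrt{GT}/12$. ∎
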